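\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{claim}{Claim}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PFA}{\mathbb{P}_{\mathrm{FA}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{A short proof of the false alarm limit for online detection\\ of local changes in Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
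A change in a few edges of a sparse Gaussian graphical model on $p$ nodes can be detected by monitoring the largest entry of a standardized Wishart matrix, computed from a window of $w$ observations. Keshavarz and Michailidis showed that the false alarm probability of this test tends to its nominal level when $\log^3 p=o(w)$. Their proof uses Galambos' theorem on graph-dependent maxima and a sharp moderate deviation theorem for correlated Gaussian inner products. We give a short, self-contained proof that uses neither. Once the pairs of nodes with overlapping neighborhoods are set aside, the result follows from one Chernoff bound and one telescoping sum. The argument needs only $\log p=o(w)$, and it gives an error that is polynomially small in $p$.
\end{abstract}

\section{Introduction}\label{Intro}

Gaussian graphical models (GGMs) describe conditional dependence through the non-zero entries of a precision matrix. When observations arrive over time, as in financial or biological monitoring, this matrix may change abruptly, and one wants to notice the change with little delay. Keshavarz et al.\ \cite{KMA} designed an online test for changes that affect many edges. For changes confined to a few edges, Keshavarz and Michailidis \cite{KM} proposed a test based on the largest entry of a standardized Wishart matrix. Their main result \cite[Theorem 3.2]{KM} says that this test has asymptotically the prescribed false alarm probability, provided that the number of nodes $p$ and the window length $w$ satisfy $\log^3p=o(w)$.

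We know of no proof of that theorem other than the original one. It is, however, close to two lines of work.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Largest sample covariances and correlations) Jiang \cite{J} obtained a Gumbel limit for independent coordinates by the Chen--Stein method. Cai and Jiang \cite{CJ} treated the off-band entries for a banded Gaussian population; see also \cite{BCZ}. Shao and Zhou \cite{SZ} covered $m$-dependent populations. These proofs combine a Poisson approximation theorem with sharp tail asymptotics for a single entry. Xiao and Wu \cite{XW} allowed more general dependence through a multivariate Gaussian approximation, which for Gaussian data requires $\log^4p=o(w)$. Heiny et al.\ \cite{HJPQ} recently gave short arguments for equicorrelated populations, based on a high-dimensional central limit theorem, under $\log^5p=o(w)$.

\item (Dependent rare events) The probability that none of a family of weakly dependent events occurs can be estimated by the graph sieve of Galambos \cite{G}, which is the tool used in \cite{KM}, or by the Chen--Stein bounds of Arratia et al.\ \cite{AGG}. Isaev et al.\ \cite{IRZZ} showed that an elementary induction gives bounds of the same kind.
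\end{enumerate}

The longest part of the proof in \cite{KM} shows that every entry of the Wishart matrix has a tail asymptotic to the Gaussian one. Our starting point is that this information is unnecessary. The critical value is defined as a quantile of the exact law of almost all the entries, so the main term is known in advance. Only error terms remain, and each of them is small by a power of $p$.

The contributions of this paper are as follows.

\noindent (i) We prove \cite[Theorem 3.2]{KM} without quoting any extreme value, Poisson approximation or moderate deviation theorem. The two auxiliary inequalities that we use are known, and each is proved here in a few lines.

\noindent (ii) With no extra work, the proof weakens $\log^3p=o(w)$ to $\log p=o(w)$, gives a rate of convergence, and allows the maximum degree to grow as an explicit power of $p$.

Section \ref{Formulation} recalls the test. Section \ref{Analysis} states the results and compares the proof with earlier ones, and Section \ref{Conclusion} concludes. The proofs are in Section \ref{Proofs}, and the two auxiliary inequalities are in Appendix \ref{Aux}.

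\subsection{Notation}

Vectors and matrices are set in bold. We write $\|\bs M\|_{\ell_\infty}=\max_{i,j}|M_{ij}|$, and $\|\cdot\|$ for the Euclidean norm. The letter $Z$ stands for a standard normal variable. Limits are taken as $p,w\to\infty$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in the precision matrix, in its degree bound $d$, and in the entries under consideration. Apart from elementary probability and the classical central limit theorem, we use two textbook facts. The first is the normal tail estimate
\begin{equation}\label{Mills}
\PP(|Z|\ge x)\sim \sqrt{2/\pi}\;x^{-1}e^{-x^2/2},\qquad x\to\infty.
\end{equation}
The second is Isserlis' formula: if $\bs Y\sim\mathcal N(\bs 0,\bs\Omega)$, then
\begin{equation}\label{Isserlis}
\cov(Y_iY_j,\,Y_uY_v)=\Omega_{iu}\Omega_{jv}+\Omega_{iv}\Omega_{ju}.
\end{equation}

\section{Problem Formulation}\label{Formulation}

Let $\bs\Omega$ be the $p\times p$ positive definite precision matrix of the GGM at time $t$. As in \cite[Theorem 3.2]{KM}, it is known to the observer. Under the null hypothesis of no change, the next observations $\bs X_{t+1},\dots,\bs X_{t+w}$ are independent with law $\mathcal N(\bs 0,\bs\Omega^{-1})$. The vectors $\bs Y_l=\bs\Omega\bs X_{t+l}=(Y_{l1},\dots,Y_{lp})^\top$ are then independent with law $\mathcal N(\bs 0,\bs\Omega)$. The standardized Wishart matrix $\bs E$ has entries
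\begin{equation}\label{Edef}
E_{ij}=\frac1{\sqrt w}\sum_{l=1}^w\frac{Y_{li}Y_{lj}-\Omega_{ij}}{\sqrt{\Omega_{ii}\Omega_{jj}+\Omega_{ij}^2}},\qquad 1\le i,j\le p.
\end{equation}
The test $T_t$ raises an alarm when $\|\bs E\|_{\ell_\infty}$ reaches a critical value $\zeta$. Its false alarm probability is
\[
\PFA(T_t)=\PP\bigl(\|\bs E\|_{\ell_\infty}\ge\zeta\bigr).
\]
All probabilities in this paper are computed under the null hypothesis.

\section{Large-sample analysis of \texorpdfstring{$T_t$}{the test}}\label{Analysis}

We use the critical value of \cite{KM}.

\begin{defn}\label{Crit}
Let $\bs U,\bs V$ be independent standard Gaussian vectors in $\mathbb R^w$, and put $\vartheta_w=\langle\bs U,\bs V\rangle/\sqrt w$. For a level $\pi_0\in(0,1)$, set
\[
q=\frac{p(p+1)}2,\qquad \tau=\frac1q\log\frac1{1-\pi_0}.
\]
For $p$ large enough that $\tau<1$, define $\zeta=\zeta_{\pi_0,p,w}$ by $\PP(|\vartheta_w|\ge\zeta)=\tau$.
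\end{defn}

\begin{assu}\label{Assu}
Each row of $\bs\Omega$ has at most $d$ non-zero entries, the diagonal included. For a fixed $r\in(0,1)$, we have $|\Omega_{ij}|\le r\sqrt{\Omega_{ii}\Omega_{jj}}$ whenever $i\ne j$.
\end{assu}

\begin{thm}\label{Main}
Fix $\pi_0\in(0,1)$ and take $\zeta$ from Definition \ref{Crit}. Let $p,w\to\infty$, and suppose that
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Assumption \ref{Assu} holds;
\item $\log p=o(w)$.
\end{enumerate}
Then
\begin{equation}\label{Rate}
\bigl|\PFA(T_t)-\pi_0\bigr|\le d^2p^{-\gamma+o(1)},\qquad\text{where}\quad \gamma=\min\Bigl\{1,\ \frac{2(1-r)}{1+r}\Bigr\}>0.
\end{equation}
In particular, $\PFA(T_t)\to\pi_0$ if $d$ is fixed, and more generally if $d=O(p^\kappa)$ with $\kappa<\gamma/2$.
\end{thm}

Theorem 3.2 of \cite{KM} asserts that $\PFA(T_t)\to\pi_0$ under the further hypotheses that $d$ is fixed, that the smallest eigenvalue of $\bs\Omega$ is bounded away from zero, and that $\log^3p=o(w)$. It is therefore contained in Theorem \ref{Main}. Our $d$ and $r$ are called $d_{\max}$ and $r_{\max}$ there.

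\begin{rem}[Outline of the proof]
Call a pair of nodes \emph{separated} if the two corresponding rows of $\bs\Omega$ have disjoint supports. The entry of $\bs E$ at a separated pair reaches $\zeta$ in absolute value with probability exactly $\tau$. If all $q$ entries had this property and were independent, the probability of no alarm would be $(1-\tau)^q\to1-\pi_0$. Every error in this picture is controlled by one estimate: a linear combination of entries with variance at most $\sigma^2$ reaches $\zeta$ with probability at most $p^{-2/\sigma^2+o(1)}$. We apply it to single entries, and to half the sum or difference of two entries. Up to factors $p^{o(1)}$, the accounting is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\hline
Exceedance by & Number of cases & $\sigma^2$ & Probability\\
\hline
one non-separated entry & $d^2p$ & $1$ & $p^{-2}$\\
two dependent, uncorrelated separated entries & $dp^3$ & $1/2$ & $p^{-4}$\\
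two correlated separated entries & $d^2p^2$ & $(1+r)/2$ & $p^{-4/(1+r)}$\\
\hline
\end{tabular}
\end{center}
In each row, the number of cases times the probability is at most $d^2p^{-\gamma}$.
\end{rem}

\begin{rem}[What is removed]
Three parts of the proof in \cite{KM} are no longer needed.
\begin{itemize}[leftmargin=*]
\item The moderate deviation theorem of \cite[Appendix B]{KM} rests on an asymptotic expansion of the incomplete gamma function, followed by two rounds of truncation. It serves to locate $\zeta$ and to handle the entries with $\Omega_{ij}\ne0$. We need only a crude lower bound on $\zeta$, and we discard those entries by a union bound.
\item Galambos' theorem is quoted in \cite{KM}. Its place is taken by the identity \eqref{Step}.
\item Dependent pairs of entries are sorted in \cite{KM} by the size of a largest independent subset of their four coordinates. For the most dependent class, the conditional probability of a second exceedance is stated to vanish because the correlation is less than one, and no estimate is given. For separated pairs the covariance is a single product (Claim \ref{Cov}), so no such sorting is required, and \eqref{Joint} supplies the estimate.
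\end{itemize}
\end{rem}

\begin{rem}[What is borrowed]
The dependency neighborhoods, the conditional normality of $\vartheta_w$, and the fact that most entries have the law of $\vartheta_w$ all appear in \cite{KM}, which also remarks that $d$ may grow as some power of $p$. Bounding a joint exceedance by the tail of a sum or a difference is standard; see \cite[Section 3.3]{SZ} and \cite{KM}. Discarding a thin set of entries is a device used by Cai et al.\ \cite{CLX}, and separated pairs are a graph version of the off-band pairs in \cite{CJ}. Lemma \ref{Chernoff} is a form of the bound of Laurent and Massart \cite{LM}, with weights of either sign. Lemma \ref{Telescope} is a special case of \cite[Theorem 2.1]{IRZZ}. What we add is that these tools alone prove the theorem, once one restricts to disjoint neighborhoods and bounds $\zeta$ from below.
\end{rem}

The moderate deviation theorem is also used in \cite[Section 3]{KM} to find a closed form for $\zeta$. This is not part of the main theorem, but it too follows from the Chernoff bound. It is the only place where we use the condition $\log^3p=o(w)$.

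\begin{cor}\label{Closed}
Let Assumption \ref{Assu} hold with $d$ fixed, and let $\log^3p=o(w)$. Define $z_{\pi_0}>0$ by
\[
z_{\pi_0}^2=2\log q-\log\log q-2\log\Bigl(\sqrt\pi\,\log\frac1{1-\pi_0}\Bigr).
\]
Then $\zeta_{\pi_0,p,w}^2=z_{\pi_0}^2+o(1)$, and $\PP(\|\bs E\|_{\ell_\infty}\ge z_{\pi_0})\to\pi_0$.
\end{cor}

\section{Concluding Remarks}\label{Conclusion}

The test of \cite{KM} is calibrated by an exact quantile, and for this reason its level can be established from rough tail bounds. The cubic condition on the window comes from comparing that quantile with a Gaussian one. The test itself has the right asymptotic level as soon as $w/\log p\to\infty$. We have not revisited the separate results of \cite{KM} on power and on estimating $\bs\Omega$ from data, and we do not claim that $\log p=o(w)$ is the weakest possible condition.

\section{Proofs}\label{Proofs}

Dividing $Y_{li}$ by $\sqrt{\Omega_{ii}}$ and $\Omega_{ij}$ by $\sqrt{\Omega_{ii}\Omega_{jj}}$ changes neither \eqref{Edef} nor Assumption \ref{Assu}. So we take $\Omega_{ii}=1$, and then $|\Omega_{ij}|\le r$ for $i\neq j$. We index the $q$ distinct entries of $\bs E$ by unordered pairs $e=\{i,j\}$, with $i=j$ allowed, and put
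\[
A_e=\{|E_e|\ge\zeta\}.
\]
Thus $\PFA(T_t)=\PP(\bigcup_eA_e)$. By \eqref{Isserlis}, every $E_e$ has variance one.

\begin{proof}[Proof of Theorem \ref{Main}]
We begin with the tail estimate.

\begin{claim}\label{Tail}
Fix $\sigma>0$. Uniformly over linear combinations $S$ of the entries of $\bs E$ with $\var S\le\sigma^2$,
\[
\PP(|S|\ge\zeta)\le p^{-2/\sigma^2+o(1)}.
\]
\end{claim}

Given $\bs U$, the variable $\vartheta_w$ is centered normal with variance $\|\bs U\|^2/w$. Hence
\[
\tau=\PP(|\vartheta_w|\ge\zeta)\ge\PP(\|\bs U\|^2\ge w)\,\PP(|Z|\ge\zeta).
\]
The first factor on the right tends to $1/2$ by the central limit theorem. So $\PP(|Z|\ge\zeta)=O(p^{-2})$, and \eqref{Mills} gives $\zeta^2\ge(4-o(1))\log p$. Put $x=\min\{\zeta,2\sqrt{\log p}\}$. Then $x^2\sim4\log p$, and $x/\sqrt w\to0$ by (b). By \eqref{Edef}, $S$ has the form required in Lemma \ref{Chernoff}, so
\[
\PP(|S|\ge\zeta)\le\PP(|S|\ge x)\le2\exp\Bigl(-\frac{x^2}{2\sigma^2+o(1)}\Bigr)=p^{-2/\sigma^2+o(1)}.
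\]
This proves Claim \ref{Tail}.

\medskip
Next we restrict to separated pairs. Let $N_i=\{u:\Omega_{iu}\ne0\}$, so that $i\in N_i$ and $|N_i|\le d$. Set
\[
\mathcal F=\bigl\{\{i,j\}:N_i\cap N_j=\emptyset\bigr\},\qquad m=|\mathcal F|.
\]
Every pair outside $\mathcal F$ is obtained by choosing $i$, then $u\in N_i$, then $j\in N_u$. Therefore $q-m\le d^2p$, and Claim \ref{Tail} with $\sigma=1$ gives
\begin{equation}\label{Discard}
\PP\Bigl(\bigcup_{e\notin\mathcal F}A_e\Bigr)\le d^2p^{-1+o(1)}.
\end{equation}
If $e=\{i,j\}\in\mathcal F$, then $j\notin N_i$, that is, $\Omega_{ij}=0$. So $E_e$ has the law of $\vartheta_w$, and $\PP(A_e)=\tau$.

\begin{claim}\label{Cov}
For distinct $e,f\in\mathcal F$, the covariance $\rho_{ef}=\cov(E_e,E_f)$ satisfies $|\rho_{ef}|\le r$. For each $e$, it is non-zero for at most $d^2$ choices of $f$.
\end{claim}

Write $e=\{i,j\}$ and $f=\{u,v\}$. By \eqref{Isserlis}, $\rho_{ef}=\Omega_{iu}\Omega_{jv}+\Omega_{iv}\Omega_{ju}$. If this is non-zero, then, after exchanging $u$ and $v$ if necessary, $u\in N_i$ and $v\in N_j$. This leaves at most $d^2$ choices of $f$. Since $N_i$ and $N_j$ are disjoint, $\Omega_{ju}=0$, and so $\rho_{ef}=\Omega_{iu}\Omega_{jv}$. At least one of the two factors is off the diagonal, because $f\ne e$. This proves Claim \ref{Cov}.

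\medskip
On $A_e\cap A_f$, one of the two variables $(E_e\pm E_f)/2$ has absolute value at least $\zeta$. Their variances are $(1\pm\rho_{ef})/2$. The two claims therefore give, for distinct $e,f\in\mathcal F$,
\begin{equation}\label{Joint}
\PP(A_e\cap A_f)\le
\begin{cases}
p^{-4+o(1)}&\text{if }\rho_{ef}=0,\\
p^{-4/(1+r)+o(1)}&\text{otherwise.}
\end{cases}
\end{equation}

For $e=\{i,j\}\in\mathcal F$, let $D_e$ be the set of $f\in\mathcal F\setminus\{e\}$ that meet $N_i\cup N_j$. Then $|D_e|\le2dp$. The arrays $(Y_{li},Y_{lj})_{l\le w}$ and $(Y_{lu})_{l\le w,\,u\notin N_i\cup N_j}$ are jointly Gaussian and uncorrelated, hence independent. So $A_e$ is independent of the $\sigma$-field generated by the $A_f$ with $f\in\mathcal F\setminus(D_e\cup\{e\})$. Apply Lemma \ref{Telescope}, and use \eqref{Joint}, the count in Claim \ref{Cov}, and $\tau^2=O(p^{-4})$. This gives
\begin{equation}\label{Product}
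\Bigl|\PP\Bigl(\bigcap_{e\in\mathcal F}A_e^c\Bigr)-(1-\tau)^m\Bigr|
\le m\Bigl(2dp\cdot p^{-4+o(1)}+d^2p^{-4/(1+r)+o(1)}\Bigr)\le d^2p^{-\gamma+o(1)},
\end{equation}
since $m\le p^2$ and $\frac4{1+r}-2=\frac{2(1-r)}{1+r}$.

Finally, $1-\pi_0=e^{-q\tau}$. Comparing both terms with $e^{-m\tau}$, we get
\begin{equation}\label{Limit}
\bigl|(1-\tau)^m-(1-\pi_0)\bigr|\le m\tau^2+(q-m)\tau=O(d^2/p).
\end{equation}
Adding \eqref{Discard}, \eqref{Product} and \eqref{Limit} proves \eqref{Rate}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Closed}]
The variable $\|\bs U\|^2/w-1$ has the law of $\sqrt{2/w}\,E_{11}$. By Lemma \ref{Chernoff} with $\sigma=1$ and $x=3\sqrt{\log p}$, its absolute value exceeds $\delta=3\sqrt{2\log p/w}$ with probability at most $p^{-9/2+o(1)}=o(\tau)$. Write $G(y)=\PP(Z^2\ge y)$ and $z=z_{\pi_0}$. Conditioning on $\bs U$ gives
\[
(1-o(1))\,G\Bigl(\frac{\zeta^2}{1-\delta}\Bigr)\le\tau\le G\Bigl(\frac{\zeta^2}{1+\delta}\Bigr)+o(\tau).
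\]
By \eqref{Mills}, $G(z^2+c)\sim e^{-c/2}\tau$ for every fixed real $c$. As $G$ is decreasing, it follows that
\[
(1-\delta)(z^2-o(1))\le\zeta^2\le(1+\delta)(z^2+o(1)).
\]
The first assertion follows, since $\delta z^2=O(\sqrt{\log^3p/w})\to0$.

Now fix $0<\pi'<\pi_0<\pi''<1$. The differences $z_{\pi'}^2-z^2$ and $z^2-z_{\pi''}^2$ are positive constants, so eventually $\zeta_{\pi'',p,w}\le z\le\zeta_{\pi',p,w}$. By Theorem \ref{Main}, every limit point of $\PP(\|\bs E\|_{\ell_\infty}\ge z)$ lies in $[\pi',\pi'']$. Let $\pi'$ and $\pi''$ tend to $\pi_0$.
\end{proof}

\appendix
\section{Auxiliary technical results}\label{Aux}

We prove the two known inequalities used above, so that the argument is complete.
\begin{itemize}
\item Lemma \ref{Chernoff} is the Chernoff bound for Gaussian quadratic forms; compare \cite[Lemma 1]{LM} and \cite[Lemma A.2]{KM}.
\item Lemma \ref{Telescope} compares locally dependent events with independent ones; compare \cite{AGG,IRZZ}.
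\end{itemize}

\begin{lem}\label{Chernoff}
Let $\bs M$ be a symmetric matrix, let $\xi_l=\bs Y_l^\top\bs M\bs Y_l-\EE(\bs Y_l^\top\bs M\bs Y_l)$, and put $S=w^{-1/2}\sum_{l=1}^w\xi_l$. If $\var S\le\sigma^2$ with $\sigma>0$, then for all $x>0$,
\[
\PP(|S|\ge x)\le2\exp\Bigl(-\frac{x^2}{2\sigma^2+2\sigma x\sqrt{2/w}}\Bigr).
\]
\end{lem}

\begin{proof}
By scaling, take $\sigma=1$. Let $a_k$ be the eigenvalues of $\bs\Omega^{1/2}\bs M\bs\Omega^{1/2}$. Then $\xi_l$ has the law of $\sum_ka_k(Z_k^2-1)$, with independent standard normal $Z_k$, and $2\sum_ka_k^2=\var S\le1$. In particular $|2a_k|\le\sqrt2$. For $0<s<1/\sqrt2$, the formula $\EE e^{bZ^2}=(1-2b)^{-1/2}$ gives
\[
\log\EE e^{s\xi_l}=\sum_k\sum_{n\ge2}\frac{(2sa_k)^n}{2n}\le\sum_k\frac{s^2a_k^2}{1-\sqrt2s}\le\frac{s^2}{2(1-\sqrt2s)}.
\]
Choose $s=x/(\sqrt w+\sqrt2x)$, so that $s/(1-\sqrt2s)=x/\sqrt w$. By Markov's inequality,
\[
\PP(S\ge x)\le e^{-sx\sqrt w}\bigl(\EE e^{s\xi_1}\bigr)^w\le e^{-sx\sqrt w/2}=\exp\Bigl(-\frac{x^2}{2+2x\sqrt{2/w}}\Bigr).
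\]
The same bound holds for $-S$.
\end{proof}

\begin{lem}\label{Telescope}
Let $A_1,\dots,A_m$ be events of probability $\tau$. For each $k$, let $D_k\subseteq\{1,\dots,m\}\setminus\{k\}$ be such that $A_k$ is independent of the $\sigma$-field generated by the $A_j$ with $j\notin D_k\cup\{k\}$. Then
\[
\Bigl|\PP\Bigl(\bigcap_{k=1}^mA_k^c\Bigr)-(1-\tau)^m\Bigr|\le\sum_{k=1}^m\sum_{j\in D_k}\bigl(\PP(A_k\cap A_j)+\tau^2\bigr).
\]
\end{lem}

\begin{proof}
Let $B_k=\bigcap_{j\le k}A_j^c$, with $B_0$ the whole space. The event $\bigcap_{j<k,\,j\notin D_k}A_j^c$ is independent of $A_k$. It is the disjoint union of $B_{k-1}$ and an event $R_k\subseteq\bigcup_{j\in D_k}A_j$. Therefore
\begin{equation}\label{Step}
\PP(B_k)-(1-\tau)\PP(B_{k-1})=\tau\PP(B_{k-1})-\PP(A_k\cap B_{k-1})=\PP(A_k\cap R_k)-\tau\PP(R_k).
\end{equation}
By the union bound, the right side is at most $\sum_{j\in D_k}(\PP(A_k\cap A_j)+\tau^2)$ in absolute value. Multiply \eqref{Step} by $(1-\tau)^{m-k}\le1$ and sum over $k$. The left side telescopes to $\PP(B_m)-(1-\tau)^m$.
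\end{proof}

\end{document}
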